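# Beyond Moments: Optimal Regression Targets for Factored Distributionally Robust Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored distributionally robust optimization for contextual bandits needs, at every context and action, the worst-case mean reward over a KL ball of radius $\delta$. With continuous contexts, Mu et al. [2022] obtain it by regressing the first $m$ powers of the reward. We ask which $m$ functions of the reward should be regressed, and how accurately their means can determine the robust value. We find the worst-case error up to absolute constants. It is $\delta/m$ for moments, $\delta/(m^2\log m)$ for the best exponential polynomials, and $\delta/m^4$ for the best targets of any kind. The optimal targets are explicit, nonnegative and independent of the radius. They require no lower bound on the reward density or on the dual variable. The same three rates govern the regret of policy learning.

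## 1 Introduction

A policy learned from logged data may be deployed after both the population and its response to each action have changed. Factored-DRO [Mu et al., 2022] guards against the two changes separately. It first replaces each conditional mean reward by its worst case over a KL ball, and then takes a worst case over context distributions.

The first step requires more than ordinary regression. Consider a clinic that records a recovery score after each treatment. The worst-case score of a patient depends on the whole conditional Laplace transform of the score, but each patient is seen only once. A regression model with $m$ outputs can share information across patients, provided that the designer first chooses $m$ functions of the score for it to predict. Mu et al. found a direct fit of exponentials unstable, and chose moments combined with a Taylor expansion. They give no guarantee for this step. We therefore ask: *which $m$ regression targets lose the least information about the robust value, and how much do they lose?*

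We make three contributions:

I. We construct $m$ targets that determine the robust value of every reward distribution on $[0,1]$ to within $O(\delta/m^4)$, for all radii $\delta$ at once. We prove that no $m$ targets do better, even if they are chosen for a single radius.

II. We find the sharp rates for the two standard kinds of target: $\delta/m$ for moments and $\delta/(m^2\log m)$ for exponential polynomials. No post-processing improves either rate.

III. We transfer these rates to policy learning. For the optimal targets, we also show that a relative regression error acts only as a change of radius, with no amplification in $m$.

## 2 Related Works

Work on robust offline bandits mainly bounds sampling error. This includes joint shifts [Si et al., 2020] and factored shifts on finite context sets [Mu et al., 2022, Luong et al., 2026]. Wang et al. [2025] handle reward shift with general contexts by fitting a context-dependent dual variable, which they assume is bounded away from zero. Their fit is specific to one radius. We study the information lost by a single round of regression on fixed targets.

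Up to sign, the KL-robust mean is the entropic value-at-risk [Ahmadi-Javid, 2012]. Hau et al. [2023] reduce it to a grid of exponential utilities, and we use such a grid in one case of Appendix B.3. Finite lists of expectations are also studied in distributional reinforcement learning, where exponential polynomials arise from Bellman closedness [Rowland et al., 2019, Marthe et al., 2023]. Gaussian-shaped targets are used by Imani and White [2018] and Wenliang et al. [2024]. It is known that $m$ moments determine a distribution to Wasserstein distance $O(1/m)$ [Kong and Valiant, 2017]. This does not give our moment bound, because the KL-robust mean is not Lipschitz in that distance.

Our formulation is one of optimal recovery [Micchelli and Rivlin, 1977], and is related to elicitation complexity [Frongillo and Kash, 2021]. Closest in spirit, Megow et al. [2026] show that general linear sketches outperform moments in a robust search problem. We know of no earlier determination of the optimal rate for the KL-robust mean.

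Our proofs borrow Gaussian quasi-interpolation [Maz'ya and Schmidt, 1996], the Gaussian identity behind positive random features [Choromanski et al., 2021], and the truncated reciprocal polynomial from Turán's power sum method [Turán, 1984].

## 3 Preliminaries

Contexts follow a known law $P_{x_0}$ on an arbitrary space, the action set is finite, and rewards lie in $[0,1]$. Let $P_{x,a}$ be the reward law at context $x$ and action $a$. For a reward radius $\delta>0$ (the parameter $\delta_c$ of Mu et al.) and a context radius $\delta_x\ge0$, define

$$Q_\delta(P)=\inf_{D_{kl}(P'\|P)\le\delta}\mathbb E_{P'}[R],\qquad V_\delta(\pi)=\inf_{D_{kl}(P_x\|P_{x_0})\le\delta_x}\mathbb E_{P_x}\Big[\sum_a\pi(a|X)\,Q_\delta(P_{X,a})\Big].\tag{1}$$

We use the following duality [Hu and Hong, 2013, Ahmadi-Javid, 2012]. For every law $P$ on $[0,1]$ and every $\delta>0$,

$$Q_\delta(P)=\sup_{t>0}\ -\frac{\log\mathbb E_P[e^{-tR}]+\delta}{t}.\tag{2}$$

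**Targets and decoders:** A list of *targets* $\phi=(\phi_1,\dots,\phi_m)$ consists of bounded measurable real functions on $[0,1]$. We set $\phi_0=1$ and $\mu_j(P)=\mathbb E_P[\phi_j(R)]$. An exact regression returns $\mu(P_{x,a})$, and a *decoder* $q$ maps this vector to a number. The error of the targets is

$$e_\delta(\phi)=\inf_q\ \sup_P\ \big|q(\mu(P))-Q_\delta(P)\big|,$$

where $P$ ranges over all laws on $[0,1]$ and $q$ is unrestricted.

**Exponential targets:** We call the targets *exponential* if $\phi_0,\dots,\phi_m$ all solve one homogeneous linear differential equation of order $m+1$ with constant coefficients. Examples are the moments $r,\dots,r^m$, any $m$ functions $e^{-r/\alpha_j}$, and sine–cosine pairs.

**Note about the Taylor decoder:** Mu et al. replace $\mathbb E[e^{-tR}]$ in (2) by its Taylor polynomial of degree $m$. If $m$ is odd and $R$ is not identically zero, this polynomial has a positive root. The supremum is then $+\infty$ unless the range of $t$ is restricted. We therefore use a different decoder, even for moments.

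## 4 Regression Targets for Policy Evaluation and Learning

This section states the results. Complete proofs are in Appendix B.

### 4.1 Policy Evaluation

**Theorem 1** (Three sharp rates). *There is an absolute constant $m_0$ such that, for $m\ge m_0$ and $0<\delta\le m$,*

$$e_\delta(r,\dots,r^m)\asymp\frac{\delta}{m},\qquad \inf_{\phi\ \mathrm{exponential}}e_\delta(\phi)\asymp\frac{\delta}{m^2\log m},\qquad \inf_{\phi}e_\delta(\phi)\asymp\frac{\delta}{m^4},$$

*with absolute implied constants. Each upper bound holds for all $\delta>0$, with targets that do not depend on $\delta$ and a decoder that never overestimates $Q_\delta$.*

All three upper bounds come from one condition. For $\theta\in(0,1)$, let

$$U_\theta(z)=\theta+(1-\theta)e^{z/(1-\theta)}.$$

We say that the targets have **resolution $\eta$** if, for every $t\in(0,1/\eta)$ and $b\in[0,1]$, some combination $F=\sum_{j=0}^m c_j(t,b)\phi_j$ satisfies

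$$e^{z}\le F(r)\le U_{\eta t}(z)\quad\text{for all }r\in[0,1],\qquad\text{where }z=t(b-r).\tag{3}$$

The corresponding decoder is

$$\hat Q_\delta(\mu)=\sup_{0<t<1/\eta,\ 0\le b\le1}\Big\{b-\frac{\log\sum_j c_j(t,b)\mu_j+\delta}{t}\Big\}.\tag{4}$$

**Lemma 1** (Decoding). *If the targets have resolution $\eta$, then for all $P$ and all $\delta>0$,*

$$Q_\delta(P)-\eta\delta\le\hat Q_\delta(\mu(P))\le Q_\delta(P).$$

*Proof sketch of Theorem 1:* Suppose that the optimal $t$ in (2) is of order $T$ and is set by a rare low reward. Misjudging the probability of that reward by a constant factor moves $t$ by a constant, and so moves the value by about $\delta/T^2$. The functions $e^{-tr}$ with $t\asymp T$ can be reproduced within a constant factor by about $\sqrt T$ Gaussians, and a dimension count shows that this many functions are needed. The critical scale is therefore $T=m^2$, which gives $\delta/m^4$. To avoid logarithmic losses, we approximate more accurately near $b$ than far from it. A weighted periodization lets the same targets serve every $b$.

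### 4.2 Policy Learning

Let $\hat V$ be the value in (1) with $Q_\delta(P_{x,a})$ replaced by $\hat Q_\delta(\mu(P_{x,a}))$.

**Theorem 2** (Policy learning). *(i) If the targets have resolution $\eta$, then for every context law, every $\delta_x$ and every policy,*

$$V_\delta(\pi)-\eta\delta\le\hat V(\pi)\le V_\delta(\pi).$$

*A maximizer of $\hat V$ over any policy class has regret at most $\eta\delta$ within that class.*

*(ii) Let $m\ge m_0$ and $0<\delta\le m$. Fix targets in one of the three classes of Theorem 1, and any possibly randomized rule that chooses a policy from the exact conditional target means. On some problem with one context and two actions, its expected regret is at least an absolute constant times the rate for that class.*

## 5 Algorithm with Function Approximation

A fitted model returns only an estimate $\hat\mu(x,a)$. In our optimal construction, the targets and the coefficients $c_j(t,b)$ are all nonnegative, so the sum in (4) involves no cancellation.

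**Theorem 3** (Regression error). *For $m\ge m_0$ there are $m$ nonnegative targets of resolution $\eta=O(m^{-4})$ with the following property. Suppose that $\gamma\ge0$ and*

$$e^{-\gamma}\mu_j(P_{x,a})\le\hat\mu_j(x,a)\le e^{\gamma}\mu_j(P_{x,a})\quad\text{for all }j,x,a.$$

*Form $\hat V$ from $\hat Q_{\delta+\gamma}(\hat\mu(x,a))$. Then, for every policy,*

$$V_{\delta+2\gamma}(\pi)-\eta(\delta+2\gamma)\le\hat V(\pi)\le V_\delta(\pi).$$

Many regressors, including bin averages and nearest neighbors, average the observed targets with nonnegative weights that sum to one. In that case $\hat\mu=\mu(\hat P)$ for a weighted empirical law $\hat P$. Lemma 1 then shows that the decoder is within $\eta\delta$ of the plug-in value $Q_\delta(\hat P)$, on every dataset.

## 6 Discussion

**How many targets are needed** For a fixed radius, accuracy $\varepsilon$ takes order $\varepsilon^{-1}$ moments but only order $\varepsilon^{-1/4}$ well-chosen targets. An equal-width histogram also needs order $\varepsilon^{-1}$ bins, since it cannot distinguish point masses within a bin.

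**Changing the radius** Neither radius enters the regression. A user can sweep over $(\delta_x,\delta)$ after fitting one model.

**Limitations** The constants in our construction are large, and we make no claim that it beats moments at a value such as $m=5$. Theorem 1 concerns approximation error, and sampling error must be added to it. The lower bounds use distributions with very small atoms, so faster rates may hold under a fixed positivity assumption. They also concern targets chosen before the rewards are seen, and do not cover adaptive fits such as that of Wang et al. [2025].

## 7 Conclusion

We determined how much of a KL-robust value survives regression on $m$ fixed functions of the reward. Moments and exponential polynomials are both polynomially suboptimal. The best possible error is of order $\delta/m^4$, for both policy evaluation and policy learning.

## A Algorithm

1. Choose $\eta$ and form the targets listed in Appendix B.4.
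2. Regress each $\phi_j(R_i)$ on $(X_i,A_i)$ to obtain $\hat\mu(x,a)$.
3. Decode each $\hat\mu(x,a)$ by the two-variable search (4).
4. Run the context step and the policy optimization of Factored-DRO on the decoded values.

## B Proofs

### B.1 The Envelope and the Proof of Lemma 1

Let $\kappa(z)=1-e^z+ze^z=\int_0^z ve^v\,dv\ge0$. Since $\partial_\theta U_\theta(z)=\kappa(z/(1-\theta))$, the envelope $U_\theta$ is nondecreasing in $\theta$. We also use

$$U_\theta(z)\ge e^z+\theta\kappa(z)\quad(z\in\mathbb R),\qquad U_\theta(z)\ge e^{z+\theta z/2}\quad(z\ge2),\tag{5}$$

$$\kappa(z)\ge\tfrac13e^z\min(1,z^2)\quad(z\in\mathbb R),\qquad \kappa(z)\ge\tfrac12\max(1,e^z)\quad(|z|\ge2).\tag{6}$$

The first part of (5) follows from $e^{z/(1-\theta)}\ge e^z(1+z\theta/(1-\theta))$. For the second, $\log(1-\theta)\ge-\theta/(1-\theta)$ gives $\log U_\theta(z)\ge z+(z-1)\theta/(1-\theta)$.

For (6), note that $e^{-z}\kappa(z)=e^{-z}-1+z$. This is at least $z^2/3$ for $z\le1$ and at least $1/e$ for $z\ge1$. Also $\kappa(z)\ge\kappa(-2)>1/2$ for $z\le-2$, and $\kappa(z)\ge e^z$ for $z\ge2$.

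*Proof of Lemma 1.* The left side of (3) gives $\sum_jc_j\mu_j(P)\ge e^{tb}\mathbb E[e^{-tR}]$. By (2), every term in (4) is then at most $Q_\delta(P)$.

Conversely, fix $\alpha>0$. Take $b=-\alpha\log\mathbb E[e^{-R/\alpha}]\in[0,1]$ and $t=1/(\alpha+\eta)$. Then $z/(1-\eta t)=(b-r)/\alpha$, so $\mathbb E[U_{\eta t}(t(b-R))]=1$. By the right side of (3), the corresponding term in (4) is at least $b-\alpha\delta-\eta\delta$. By (2), the supremum of this over $\alpha$ is $Q_\delta(P)-\eta\delta$. $\square$

### B.2 Upper Bound for Moments

**Lemma 2** (Tangent polynomials). *Let $k\ge20$ be an integer, $0<\Lambda\le k/16$ and $x_0\in[0,\Lambda]$. There is a polynomial $H$ of degree at most $k$, with nonnegative coefficients, such that for $x\in[0,\Lambda]$ and $z=x-x_0$,*

$$e^z\le H(x)\le\min\big\{2e^z,\ e^z+\Lambda2^{-k}\kappa(z)\big\}.$$

*Proof.* Put $\rho(x)=\sum_{i>k}x^i/i!$ and $\zeta=\rho''(\Lambda)$. Then $0\le\rho',\rho''\le\zeta$ on $[0,\Lambda]$. For $i\ge k-2$ we have $\Lambda^i/i!\le(e\Lambda/i)^i\le4^{-i}$. Hence $\zeta\le\Lambda\sum_{i\ge k-2}4^{-i}\le22\Lambda4^{-k}$, and in particular $\Lambda\zeta\le1$. Define $H$ by

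$$e^{x_0}H(x)=\sum_{i\le k}\frac{x^i}{i!}+\rho(x_0)+\rho'(x_0)(x-x_0)+\frac\zeta2(x-x_0)^2.$$

The constant and linear coefficients on the right are at least $1-\Lambda\zeta\ge0$, and the others are positive. Taylor's theorem for $\rho$ gives

$$0\le H(x)-e^z\le e^{-x_0}\zeta z^2/2\le e^z\zeta z^2/2.$$

Finally, $\zeta z^2/2\le11\Lambda4^{-k}k^2\min(1,z^2)\le\frac13\Lambda2^{-k}\min(1,z^2)\le1$. The claim follows from (6). $\square$

Take $\Lambda=t$, $x=t(1-r)$ and $x_0=t(1-b)$, and apply (5). This gives:

**Corollary 1.** *If $k\ge20$ and $2^{-k}\le\eta$, the targets $(1-r)^i$, $i\le k$, satisfy (3) with nonnegative coefficients whenever $t\le k/16$ and $t<1/\eta$.*

Hence, for $m\ge20$, the first $m$ moments have resolution $16/m$.

### B.3 Upper Bound for Exponential Targets

Let $k=\lfloor m/8\rfloor$ be large, $G=\frac12\log k$ and $\eta=1/(k^2G)$. Use the $8k$ exponential targets

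$$r^i\ \ (1\le i\le k),\qquad r^ie^{-jGr}\ \ (0\le i\le2,\ 1\le j\le2k),\qquad e^{-r/(j\eta)}\ \ (1\le j\le k).$$

We verify (3) in three cases.

**Case $t\le1$.** Apply Corollary 1.

**Case $kG\le t<1/\eta$.** Here $\eta<1/t\le k\eta$, so some $1\le j\le k$ has $j\eta\in[1/t-\eta,1/t)$. Put $\theta'=1-j\eta t\in(0,\eta t]$. Then $F=U_{\theta'}(z)$ is a combination of $1$ and $e^{-r/(j\eta)}$. It satisfies (3) by (5) and the monotonicity of $U_\theta$ in $\theta$.

**Case $1<t<kG$.** Put $y=e^{-Gr}\in[k^{-1/2},1]$, $j=\lceil t/G\rceil\le k$ and $\xi=j-t/G\in[0,1)$. The binomial series $y^{-\xi}=\sum_{i\ge0}a_i(1-y)^i$ has $0\le a_i\le1$. Define

$$A(r)=y^j\sum_{i\le k}a_i(1-y)^i=e^{-tr}(1-\epsilon(r)),\qquad \epsilon(r)=y^{\xi}\sum_{i>k}a_i(1-y)^i\ge0.$$

By termwise differentiation, $\epsilon$ and its first two derivatives in $r$ are uniformly

$$O\Big(G^2\sum_{i>k}i^2(1-k^{-1/2})^{i-2}\Big)=O(k^3e^{-\sqrt k}).$$

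For large $k$, the function $v=1/(1-\epsilon)$ therefore has $v\ge1$ and $|v''|\le\eta/3$. The quadratic

$$p(r)=v(b)+v'(b)(r-b)+\eta(r-b)^2/6$$

satisfies $v\le p\le v+\eta(r-b)^2/3$. The function $F=e^{tb}Ap=e^zp/v$ lies in the span of the targets. Since $(r-b)^2\le\min(1,z^2)$, inequalities (5) and (6) give

$$e^z\le F\le e^z+\eta\kappa(z)\le U_{\eta t}(z).$$

Thus these targets have resolution $O(1/(m^2\log m))$.

### B.4 The Optimal Targets

Let $\psi(\tau)=\sqrt{\log(2e/\tau)}$ for $0<\tau\le2$, and $\psi(\tau)=\tau^{-1/2}$ for $\tau>2$.

**Lemma 3** (Gaussians). *Let $D\ge1$ and $100e^{-D/2}\le\tau\le D$. Put $h=\sqrt D/\psi(\tau)$ and $\mathcal C(D,\tau)=h\mathbb Z\cap[0,7D]$. Then $|\mathcal C(D,\tau)|\le8\sqrt D\,\psi(\tau)$. For every $s\in[2,4]$, some nonnegative combination $S$ of the functions $e^{-(y-c)^2/(2D)}$, $c\in\mathcal C(D,\tau)$, satisfies*

$$e^{sy}\le S(y)\le e^{sy+\tau}\qquad(0\le y\le D).$$

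*Proof.* In both cases $h\le D$, which gives the count. Completing the square,

$$\sum_{c\in\mathcal C}e^{sc}e^{-(y-c)^2/(2D)}=e^{sy+s^2D/2}\,\Theta(y+sD),\qquad\Theta(v)=\sum_{c\in\mathcal C}e^{-(c-v)^2/(2D)}.$$

It suffices to show that $\max\Theta/\min\Theta\le e^\tau$ on $[2D,5D]$.

Suppose $\tau>2$. The nearest grid point gives $\Theta\ge e^{-h^2/(8D)}=e^{-\tau/8}$. Comparison with an integral gives $\Theta\le1+\sqrt{2\pi D}/h\le1+\sqrt\pi\le e^{7\tau/8}$.

Suppose $\tau\le2$, and let $Z=\sqrt{2\pi D}/h$. By Poisson summation, the sum over all of $h\mathbb Z$ differs from $Z$ by at most

$$2Z\sum_{l\ge1}e^{-2\pi^2l^2D/h^2}\le2Z\sum_{l\ge1}\Big(\frac{\tau}{2e}\Big)^{19l}\le\frac{Z\tau}{100}.$$

The omitted grid points are more than $2D$ away from $v$. Since $h\le D$, they contribute at most

$$\frac2h\int_D^\infty e^{-x^2/(2D)}dx\le Ze^{-D/2}\le \frac{Z\tau}{100}.$$

The ratio is therefore at most $(1+\tau/100)/(1-\tau/50)\le e^\tau$. $\square$

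**Lemma 4** (Construction). *For $0<\eta<1/2$ there are $O(\eta^{-1/4})$ nonnegative targets of resolution $\eta$, with all coefficients $c_j(t,b)\ge0$.*

*Proof.* Let $D_0$ be the smallest power of two with $100e^{-D_0/2}\le\eta$, and put $k=2048D_0$. For a function $f$ supported in a half-open interval of length at most $32D$, define its weighted periodization

$$(W_Df)(y)=\sum_{l\in\mathbb Z}e^{32Dl}f(y-32Dl).$$

We call the summands *copies*. At most one copy is nonzero at any point. Translating $f$ by a multiple of $32D$ only multiplies $W_Df$ by a positive constant.

**The targets.** Include $(1-r)^i$ for $1\le i\le k$. For each $T\in\{1,2,4,\dots\}$ with $T<1/(2\eta)$, also include the following functions of $y=-Tr$:

- $W_{D_0}\big[(y-p)^i\,\mathbf 1_{[p,p+32D_0)}\big]$, for $0\le i\le k$ and $p\in\{0,D_0,\dots,31D_0\}$;
- $W_D\big[e^{-(y-p-c)^2/(2D)}\,\mathbf 1_{[p,p+D)}\big]$, for each power of two $D\in[D_0,T]$, each $p\in\{0,D,\dots,31D\}$, and each $c\in\mathcal C(D,\tau)$ with $\tau=\eta TD$.

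Lemma 3 applies because $100e^{-D/2}\le\eta\le\tau\le D$. By the translation property, these lists contain, up to positive factors, the same functions for every $p\in D_0\mathbb Z$ and every $p\in D\mathbb Z$ respectively.

**Counting.** There are $O(\log^2(1/\eta))$ targets built from monomials. For the Gaussians, write $T=2^iD$ with $i\ge0$, so that $\tau=\eta2^iD^2$. The pair $(T,D)$ contributes at most

$$256\sqrt D\,\psi(\tau)=256\,\eta^{-1/4}\,2^{-i/4}\,\tau^{1/4}\psi(\tau)$$

targets. We have $\tau^{1/4}\psi(\tau)=O(\min(\tau^{1/8},\tau^{-1/4}))$. For fixed $i$, the values of $\tau$ lie in a geometric progression of ratio four. Summing over $D$ and then over $i$ gives $O(\eta^{-1/4})$.

**Choosing $F$.** Corollary 1 handles $t<2$. For $2\le t<1/\eta$, choose $T$ with $s=t/T\in[2,4)$. Put $y_b=-Tb$ and $w=y-y_b$. Then

$$z=sw,\qquad |w|\le T,\qquad\theta:=\eta t\ge2\eta T.$$

Let $D_j=2^jD_0$, and let $p_j$ be the smallest multiple of $D_j$ that is at least $y_b+D_j$. We build $F$ from *pieces*, each of which is zero outside its own interval.

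The *core* is the interval $[p_0-32D_0,p_0)$. It has scale $D_0$ and contains $\{|w|<D_0\}$. Apply Lemma 2 with $\Lambda=128D_0$ and $x=s(y-p_0+32D_0)$, taking $x_0$ to be the value of $x$ at $y_b$. Since $\Lambda2^{-k}\le\eta$, this gives a piece $f$ with

$$e^z\le f\le\min\{2e^z,\ e^z+\eta\kappa(z)\}\quad\text{on the core}.\tag{7}$$

For each $j$ with $D_j\le T$, the interval $[p_j,p_{j+1})$ is a union of one or two *cells* $[p,p+D_j)$ with $p\in D_j\mathbb Z$. These have scale $D_j$, and $D_j\le w<4D_j$ on them. The cells cover all points with $y\ge p_0$ and $w\le T$. Lemma 3 gives a piece $f$ with

$$e^z\le f\le e^{z+\tau},\qquad\tau=\eta TD_j,\quad\text{on each cell}.\tag{8}$$

Let $F$ be the sum of $W_Df$ over all pieces, each at its own scale $D$. This is a nonnegative combination of the targets.

**The lower inequality in (3).** On the core and the cells it follows from (7) and (8). Any other point is $y+32D_0l$, with $y$ in the core and $l\le-1$. There the core's copy is at least

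$$e^{32D_0l}e^{s(y-y_b)}\ge e^{s(y+32D_0l-y_b)},$$

as required.

**The upper inequality in (3).** Let $E$ be the sum of all copies with $l\ne0$. A piece of scale $D$ is supported where $w<4D$, and there it is at most $e^{z+D}\le e^{17D}$. Its copies with $l\le-1$ are thus at most $e^{-15D}$. At a point with coordinate $z$, a copy with $l\ge1$ is at most $e^{z+D-32D(s-1)l}\le e^{z-31D}$. Summing over the pieces,

$$E\le\Big(e^{-D_0}+2\sum_{j\ge0}e^{-D_j}\Big)\max(1,e^z)\le\frac\eta2\max(1,e^z).$$

No copy with $l\ne0$ meets $\{|w|<D_0\}$, and $|z|\ge2$ outside that set. By (6), $E\le\eta\kappa(z)$ everywhere.

For $y<p_0$, (7) and (5) now give $F\le e^z+2\eta\kappa(z)\le U_\theta(z)$.

On a cell of scale $D_j$ we have $z\ge2D_j$, so $2\tau\le\theta z/2$. Since $\eta\le\tau$, (8) and (5) give

$$F\le e^z(e^\tau+\eta)\le e^{z+2\tau}\le U_\theta(z).\qquad\square$$

For large $m$, take $\eta=Cm^{-4}$ with $C$ a sufficiently large absolute constant. Lemma 4 then uses at most $m$ targets. Together with Lemma 1 and Appendices B.2 and B.3, this proves all three upper bounds in Theorem 1.

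### B.5 Lower Bounds

In this subsection we regard the targets as functions of the loss $u=1-r$, and write $\Delta_u$ for a point mass. By (2),

$$1-Q_\delta(P)=\inf_{s>0}\frac{\delta+\log\mathbb E_P[e^{su}]}{s}.\tag{9}$$

**Lemma 5** (Indistinguishable pair). *Let $\nu=\nu^+-\nu^-$ be the Jordan decomposition of a finitely supported signed measure on $[0,1]$ that integrates $\phi_0,\dots,\phi_m$ to zero. Let $2\delta\le t<t'$. Suppose that $\nu$ has an atom of mass $w_0>0$ at some $u_0\ge1/2$, and that*

$$\int e^{t'u}\,d\nu^-\le w_0e^{tu_0}.\tag{10}$$

*Then there are laws $P_+,P_-$ with $\mu(P_+)=\mu(P_-)$ and*

$$Q_\delta(P_-)-Q_\delta(P_+)\ge\frac{\delta\,(t'-t-2)}{t\,t'}.$$

*In particular, $e_\delta(\phi)$ is at least half of this gap.*

*Proof.* Put $\beta=2\delta/t\le1$, and rescale $\nu$ so that $w_0e^{tu_0}=\beta$. The measures $\nu^\pm$ have a common mass $M$, and $M\le\beta$ by (10). The laws $P_\pm=\nu^\pm+(1-M)\Delta_0$ have the same target means.

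Taking $s=t'$ in (9) gives $1-Q_\delta(P_-)\le(\delta+\beta)/t'$.

For $P_+$, the ratio in (9) is at least $\delta/t$ when $s\le t$. When $s=t+x$ with $x>0$, we use $w_0\le\beta$ and convexity of the exponential:

$$\mathbb E_{P_+}[e^{su}]\ge1+w_0(e^{su_0}-1)\ge1-\beta+\beta e^{x/2}\ge e^{\beta x/2}.$$

The ratio is then at least $(\delta+\beta x/2)/(t+x)=\delta/t$. Hence $1-Q_\delta(P_+)\ge\delta/t$. Subtracting the two bounds proves the claim. $\square$

**Arbitrary targets.** Let $N=m+2$. For $1\le j\le N$, put

$$u_j=\frac12+\frac{j}{2N},\qquad t_j=16N(N+j),\qquad\omega_j=e^{-4(N+j)^2}.$$

Direct expansion gives $\omega_ie^{t_ju_i}=\omega_je^{t_ju_j}e^{-4(i-j)^2}$.

There are only $m+1$ linear constraints, so some nonzero $\nu=\sum_i\nu_i\Delta_{u_i}$ integrates $\phi_0,\dots,\phi_m$ to zero. Choose $j$ to maximize $|\nu_j|/\omega_j$, and choose the sign of $\nu$ so that $\nu_j>0$. Then

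$$\int e^{t_ju}d\nu^-\le\nu_je^{t_ju_j}\sum_{l\ne0}e^{-4l^2}\le\nu_je^{t_ju_j-3}\le\nu_je^{(t_j-3)u_j}.$$

Lemma 5 applies with $t'=t_j\le32N^2$ and $t=t_j-3\ge2\delta$. The gap is at least $\delta/(1024N^4)$.

**Moments.** Let $L_0,\dots,L_m$ be the Lagrange polynomials for the nodes $u_j=j/(2m)$, $0\le j\le m$. The measure $\nu=\Delta_1-\sum_jL_j(1)\Delta_{u_j}$ annihilates polynomials of degree at most $m$. Moreover,

$$\sum_j|L_j(1)|\le\sum_j\frac{(2m)^m}{j!\,(m-j)!}=\frac{(4m)^m}{m!}\le e^{3m}.$$

Since $\nu^-$ is supported in $[0,1/2]$, condition (10) holds with $u_0=w_0=1$, $t=12m$ and $t'=18m$. The gap is at least $\delta/(54m)$.

**Exponential targets.** Let $N=m+1$. Let $\lambda_1,\dots,\lambda_N\in\mathbb C$ be the characteristic roots, with multiplicity, of the differential equation in the variable $u$. Put $T=KN\log N$ and $d_*=T/(4N)$, where $K$ is a large absolute constant.

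*Step 1: choose $t'$ away from the roots.* Write $d_j=|t'-\operatorname{Re}\lambda_j|$. The set of $t'\in[T,2T]$ with all $d_j\ge d_*$ has length at least $T/2$. The integral of each $1/d_j$ over this set is at most $2\log(1+4N)$. We can therefore fix $t'\in[T,2T]$ with

$$\min_jd_j\ge d_*,\qquad\sum_j\frac1{d_j}\le\frac{4N\log(1+4N)}{T}.\tag{11}$$

*Step 2: annihilate one group of roots.* Group the roots by the sign of $\operatorname{Re}\lambda_j-t'$ and by the value $d\in\{d_*,2d_*,4d_*,\dots\}$ for which $d\le d_j<2d$. For a group of $n$ roots, let $h=\pm2/d$ with the group's sign, and put $z_j=e^{(\lambda_j-t')h}$. Then $|z_j|>4$.

Let $p(z)=\prod_j(1-z/z_j)$, with the product over the group, and let $\ell=\lceil3\log_2N\rceil$. Let $B$ be the product of $p$ and the Taylor polynomial of $1/p$ of degree $2n+\ell-1$. Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients.

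We have $\|p\|_1\le2^n$. The coefficients of $1/p$ are dominated by those of $(1-z/4)^{-n}$. Evaluating that series at $z=2$ shows that the omitted tail has norm at most $2^{-(2n+\ell)}2^n$. Hence

$$\|B-1\|_1\le2^{-\ell}\le N^{-3},\qquad\deg B\le3n+\ell.$$

Write $B(z)=\sum_iB_iz^i$. The complex measure $\sum_iB_i\Delta_{ih}$ integrates $v\mapsto e^{xv}$ to $B(e^{xh})$. As a function of $x$, this vanishes at each $\lambda_j-t'$ in the group, with at least the multiplicity of that root.

*Step 3: combine the groups.* Let $\sigma$ be the convolution of these measures, of which there are at most $N$. Its total variation norm distance from $\Delta_0$ is at most $(1+N^{-3})^N-1\le2N^{-2}$. By (11), its support lies within distance

$$\sum_{\text{groups}}\frac{2(3n+\ell)}{d}\le12\sum_j\frac1{d_j}+\frac{8\ell}{d_*}=O(1/K)$$

of the origin. Fix $K$ so that this distance is at most $1/4$. Define a real signed measure $\nu$ on $[0,1]$ by

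$$\int f\,d\nu=\operatorname{Re}\int f(\tfrac12+v)\,e^{-t'v}\,d\sigma(v)\qquad\text{for real }f.$$

By Step 2, $\nu$ annihilates every real solution of the differential equation. It has an atom of mass $w_0\ge1/2$ at $u_0=1/2$. For $N\ge4$ and $t=t'-2\log N$,

$$\int e^{t'u}d\nu^-\le2N^{-2}e^{t'/2}\le w_0e^{t/2}.$$

For large $m$ we also have $t\ge2m\ge2\delta$. Lemma 5 gives a gap of at least $\delta(2\log N-2)/(4T^2)$, which is of order $\delta/(m^2\log m)$. This completes the proof of Theorem 1. $\square$

### B.6 Proofs of Theorems 2 and 3

The map in (1) from the values $Q_\delta(P_{x,a})$ to $V_\delta(\pi)$ is monotone, and it commutes with adding a constant. Lemma 1 therefore gives the inequalities in Theorem 2(i). If $\hat\pi$ maximizes $\hat V$ over a class containing $\pi$, then

$$V_\delta(\hat\pi)\ge\hat V(\hat\pi)\ge\hat V(\pi)\ge V_\delta(\pi)-\eta\delta.$$

For Theorem 2(ii), take one context and assign the laws $P_+$ and $P_-$ from Appendix B.5 to the two actions, in either order. The rule receives the same input in both problems, so its two expected regrets sum to $Q_\delta(P_-)-Q_\delta(P_+)$. One of them is at least half of this gap.

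For Theorem 3, use the targets of Lemma 4. Their coefficients are nonnegative, so $\log\sum_jc_j\hat\mu_j$ is within $\gamma$ of $\log\sum_jc_j\mu_j$ for every $(t,b)$. By (4),

$$\hat Q_{\delta+2\gamma}(\mu)\le\hat Q_{\delta+\gamma}(\hat\mu)\le\hat Q_\delta(\mu).$$

Apply Lemma 1 to both ends, and then the monotone map in (1). $\square$
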